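# Universality in Continuous Information Algebras: A Universal Countably Based s-Continuous Algebra on Finitely Many Variables Exists Exactly up to Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the existence of a universal domain is settled for strongly continuous (s-continuous) domain-free information algebras whose domains are the subsets of a finite set $V$ of variables. If $|V|\le 3$, there is one countably based s-compact information algebra into which every countably based s-continuous information algebra embeds by a map preserving focusing and all suprema. If $|V|\ge4$, no countably based s-continuous information algebra contains all countable information algebras, even as abstract subalgebras. Two positive results hold for every finite $V$. All countable relational information algebras embed in one countably based s-compact algebra. If strong density is dropped, all countable information algebras embed in one countably based compact algebra.

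*Keywords:* s-continuous information algebra; s-compact information algebra; universal domain; continuous lattice; tuple system.

## 1. Introduction

Reasoning with several sources of knowledge rests on two operations, combining pieces of information and focusing them on a set of variables. Shenoy [1] built valuation-based systems on these operations, and Kohlas [2] developed the idempotent case as the theory of information algebras. To describe approximation by finite pieces of information, Kohlas introduced compact information algebras. Guan and Li [3] studied continuous and s-continuous information algebras. They showed that s-continuity amounts to continuity of the lattice together with continuity of focusing, and that it passes to function spaces.

These results carry a part of Scott's theory of continuous lattices over to information algebras. Another central part of that theory is the universal domain: every countably based continuous lattice is a retract of the single algebraic lattice $\mathcal P(\mathbb N)$ [4]. Later work on information algebras has provided Cartesian closed categories, dualities and representations by set algebras [5, 6, 7]. In those representations the ambient algebra is built from the algebra being represented. It is therefore natural to ask whether one countably based s-continuous information algebra can contain all the others. To our knowledge this question has not been treated before.

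We answer it when the domains are the subsets of a finite set $V$. A universal algebra exists if, and only if, $|V|\le3$ (Theorem 4). For $|V|\le3$ it can be chosen s-compact, and the embeddings preserve all suprema and have Scott-continuous left inverses. For $|V|\ge4$, an s-continuous algebra containing every countable information algebra has no basis smaller than the continuum. The threshold differs from the familiar one in algebraic logic, where relations with intersection and cylindrification already fail to be finitely axiomatizable in dimension three [8]. We also show that the obstruction for countable algebras disappears if we consider only relational algebras, or if we do not require strong density of the ambient algebra.

Several ideas are borrowed. Algebras are constructed from consequence operators as in Kohlas and Stärk [9]. Finitely many types control a query of bounded size, as in the universal graphs of Cherlin, Shelah and Shi [10], and mixed terms are decomposed in the manner of Feferman and Vaught [11]. Our winning sets combine network games [12] with Henson's approximate satisfaction [13]. The counterexample compares walks around a cycle, in the spirit of Waraszkiewicz's theorem that no metric continuum maps onto all metric continua [14].

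Section 2 collects the basic notions. Section 3 gives a criterion for universality, and Section 4 verifies it for three variables. Section 5 treats four or more variables. Section 6 contains the two results that hold for every finite $V$.

## 2. Preliminaries

Throughout, $V$ is a finite set and the lattice of domains is $\mathcal P(V)$. We write $\phi^x$ for the focusing $\phi^{\Rightarrow x}$. A (domain-free) *information algebra* over $V$ is a set $\Phi$ with a combination $\otimes$, an element $e$ and operations $\phi\mapsto\phi^x$ for $x\subseteq V$, subject to these axioms:

1. Semigroup: $\otimes$ is associative and commutative, with neutral element $e$.
2. Transitivity: $(\phi^x)^y=\phi^{x\cap y}$.
3. Combination: $(\phi^x\otimes\psi)^x=\phi^x\otimes\psi^x$.
4. Support: $\phi^V=\phi$.
5. Idempotency: $\phi\otimes\phi^x=\phi$.

Put $\phi\le\psi$ if $\phi\otimes\psi=\psi$. Then $e$ is the least element, $\otimes$ is the supremum, and focusing is monotone. We say that $\phi$ has *support* $x$ if $\phi^x=\phi$. The set $\Phi_x$ of such elements is closed under combination, and

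$$(\phi\otimes\psi)^x=\phi\otimes\psi^{x\cap y}\qquad(\phi\in\Phi_x,\ \psi\in\Phi_y).\tag{1}$$

A *homomorphism* preserves $e$, $\otimes$ and every focusing, and an *embedding* is an injective homomorphism. As in Ref. 3, the signature has no null element. A homomorphism is *continuous* if it preserves directed suprema, in which case it preserves all suprema. If $V\subseteq V'$, an algebra over $V$ is regarded as an algebra over $V'$ by putting $\phi^x=\phi^{x\cap V}$.

We write $\ll$ for the way-below relation and $\Phi_f$ for the set of finite elements. The following characterizations may be taken as definitions.

**Lemma 1.** [3] *An information algebra $\Phi$ is*

1. *continuous (resp. compact) if, and only if, $(\Phi,\le)$ is a continuous (resp. algebraic) lattice;*
2. *s-continuous if, and only if, it is continuous and every focusing preserves directed suprema;*
3. *s-compact if, and only if, it is a complete lattice and $\phi^x=\bigvee\{\psi\in\Phi_f:\psi=\psi^x\le\phi\}$ for all $\phi$ and $x$.*

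A *basis* is a subset $B$, containing $e$ and closed under combination, such that $\phi=\bigvee\{b\in B:b\ll\phi\}$ for all $\phi$. The ideal completion $\mathrm{Idl}(A)$ of an information algebra $A$ is s-compact, and its finite elements form a copy of $A$ [2]. We also use the following standard facts.

**Lemma 2.** [15] *Let $\Phi$ be s-continuous. Each $\Phi_x$ is a continuous lattice. Its Lawson topology is compact Hausdorff, contains the Scott topology, and makes the order closed. For $y\subseteq x$, the focusing $\Phi_x\to\Phi_y$ is Lawson continuous.*

Indeed, $\Phi_x$ is the image of a Scott-continuous kernel operator. The focusing $\Phi_x\to\Phi_y$ preserves directed suprema, and it preserves infima because it is upper adjoint to the inclusion.

A *complex* $K$ consists of disjoint sets $K_x$ of *faces on* $x$, for $x\subseteq V$, with restrictions $f\mapsto f|y$ for $y\subseteq x$. We require $f|x=f$ and $(f|y)|z=f|z$. Faces on one variable, on two variables and on $V$ are called *vertices*, *edges* and *cells*.

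A complex is a *tuple system* [2, 9] if any two faces on $x$ and $y$ that agree on $x\cap y$ are restrictions of one cell. The sets of cells of a tuple system form an information algebra $\mathrm{Set}(K)$, with $e=K_V$, combination $\cap$, and

$$X^x=\{c\in K_V: c|x=c'|x\text{ for some }c'\in X\}.$$

Its order is reverse inclusion.

**Lemma 3.** *Let $K$ have exactly one face on $\emptyset$ and a vertex on each variable. Suppose that, for all $z$ and distinct $i,j\notin z$, any two faces on $z\cup\{i\}$ and $z\cup\{j\}$ that agree on $z$ are restrictions of a face on $z\cup\{i,j\}$. Then $K$ is a tuple system.*

**Proof.** Let faces on $x$ and $y$ agree on $x\cap y$. Write $x\setminus y=\{i_1,\dots,i_p\}$ and $y\setminus x=\{j_1,\dots,j_q\}$. By induction on $a+b$, the hypothesis gives compatible faces on $(x\cap y)\cup\{i_1,\dots,i_a,j_1,\dots,j_b\}$. The last of them is a common extension on $x\cup y$. Gluing on the missing vertices in the same way gives a cell. ∎

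**Example 1.** On two variables ranging over $\mathbb N$, take the identity relation $I$, the successor relation $S$, and the relations $Z_0=\{0\}\times\mathbb N$ and $R=C\times\mathbb N$, where $C\subseteq\mathbb N$. Put $Z_{m+1}=((Z_m\otimes S)^{\{2\}}\otimes I)^{\{1\}}$. Then $(Z_m\otimes R)^\emptyset=e$ exactly when $m\in C$.

A countable algebra has only countably many quadruples of elements. So for $|V|\ge2$ no countable information algebra contains all countable ones. In particular, embeddings into a countably based universal algebra cannot always preserve finite elements.

## 3. A Criterion for Universality

In this section $V$ is any finite set. We reduce the construction of a universal algebra to a property of terms that mix elements of different algebras.

### 3.1. Definitions

**Definition 1.** A *marked algebra* is a triple $\alpha=(\Phi_\alpha,N_\alpha,g_\alpha)$, where $\Phi_\alpha$ is a countably based s-continuous information algebra, $N_\alpha$ is a nonempty Scott-closed subset, and $g_\alpha\in\Phi_\alpha\setminus N_\alpha$.

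Let $\mathcal A$ be a set of marked algebras. *Terms* are built by combination and focusing from $e$ and the symbols $[\phi]_\alpha$, where $\alpha\in\mathcal A$ and $\phi\in\Phi_\alpha$. We write $t\le t'$ if this inequality holds in the coproduct of the family $(\Phi_\alpha)_{\alpha\in\mathcal A}$ in the variety of information algebras over $V$.

**Definition 2.** A set $\mathcal J$ of terms is *admissible* if the following four conditions hold.

- **(A1)** If $t\le t'$ and $t'\in\mathcal J$, then $t\in\mathcal J$.
- **(A2)** $[\phi]_\alpha\in\mathcal J$ if, and only if, $\phi\in N_\alpha$.

For the other two, we require for every $m$ a function with finite range on the pairs $(\alpha,\bar a)$ with $\bar a\in\Phi_\alpha^m$. It is called the *$m$-profile*.

- **(A3)** Every $(\alpha,\bar a)$ has the same $m$-profile as some $(\alpha,\bar b)$ with $b_j\ll a_j$ for all $j$.
- **(A4)** Let $\rho:\mathcal A\to\mathcal A$, and let $(\alpha,\bar a^\alpha)$ and $(\rho\alpha,\bar b^\alpha)$ have the same $m$-profile for each $\alpha$. Let $\tau$ be an expression of length at most $m$ in letters $X_{\alpha,j}$. If substituting $[a^\alpha_j]_\alpha$ for the letters gives a term in $\mathcal J$, then so does substituting $[b^\alpha_j]_{\rho\alpha}$.

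The map $\rho$ need not be injective. Thus algebras with equal profiles can be merged as well as exchanged.

Our universal algebra will be given by a consequence operator. Let $T$ be a countable set of *tokens*, each with a domain $d(k)\subseteq V$, and put $T_x=\{k:d(k)\subseteq x\}$. Suppose that *rules* $X\vdash k$ are given, with $X\subseteq T$ finite, and let $\mathrm{Cn}$ denote closure under them. The next lemma is a form of the construction in Ref. 9.

**Lemma 4.** *Assume the following condition.*

**(I)** *If $X\subseteq T_y$ and $Y\subseteq T_x$ are finite and $k\in T_x\cap\mathrm{Cn}(X\cup Y)$, then $k\in\mathrm{Cn}((\mathrm{Cn}(X)\cap T_{x\cap y})\cup Y)$.*

*Then the closed sets form a countably based s-compact information algebra, with $e=\mathrm{Cn}(\emptyset)$, $I\otimes I'=\mathrm{Cn}(I\cup I')$ and $I^x=\mathrm{Cn}(I\cap T_x)$.*

**Proof.** Condition (I) with $Y=\emptyset$ gives $(I^y)^x\subseteq I^{x\cap y}$. With $y=V$, $X\subseteq I'$ and $Y\subseteq I\cap T_x$, it gives $(I^x\otimes I')^x\subseteq I^x\otimes I'^x$. The reverse inclusions and the other axioms are immediate.

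The finite elements are the closures of finite sets. Finally, $I^x$ is the directed union of the sets $\mathrm{Cn}(X)=\mathrm{Cn}(X)^x$ with $X\subseteq I\cap T_x$ finite. ∎

### 3.2. Construction of the Universal Algebra

**Proposition 1.** *Suppose that $\mathcal A$ has an admissible set $\mathcal J$. Then there are a countably based s-compact algebra $U_0$, a finite element $u\in U_0$ and continuous homomorphisms $h_\alpha:\Phi_\alpha\to U_0$ such that*

$$u\le h_\alpha(g_\alpha)\qquad\text{and}\qquad u\not\le h_\alpha(\psi)\ \text{ for all }\psi\in N_\alpha.$$

**Proof.** We build the tokens and rules in finite steps. A *draft* consists of:

- finitely many tokens, including a token $k_0$ with domain $V$;
- finitely many rules, such that the arrows from premises to conclusions form no directed cycle;
- finitely many *entries*, the $j$-th of which consists of a token and a partial function $\alpha\mapsto a_j^\alpha\in\Phi_\alpha$.

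The *expansions* of a token $k$ are defined recursively. If the $j$-th entry has token $k$ and is defined at $\alpha$, then $([a^\alpha_j]_\alpha)^{d(k)}$ is an expansion of $k$. If $\{k_1,\dots,k_p\}\vdash k$ is a rule and $t_i$ is an expansion of $k_i$, then $(t_1\otimes\dots\otimes t_p)^{d(k)}$ is an expansion of $k$. The empty combination is $e$. The expansions in a draft have bounded length.

Call a draft *safe* if no expansion of $k_0$ lies in $\mathcal J$. We start with the token $k_0$, no rules, and the entry $\alpha\mapsto g_\alpha$. This draft is safe by (A1) and (A2).

Let $H_\alpha(\phi)$ be the set of tokens having an expansion whose symbols all come from $\alpha$ and whose value in $\Phi_\alpha$ is at most $\phi$. Every expansion of $k$ has support $d(k)$, so

$$k\in H_\alpha(\phi)\ \Longrightarrow\ k\text{ has an expansion below }([\phi]_\alpha)^{d(k)}.\tag{2}$$

Call an enlargement of a draft *harmless* if every new expansion of an old token lies above an old expansion of that token. By (A1), harmless enlargements preserve safety. By induction and monotonicity, it suffices to check harmlessness for the new entries, and for the new rules with old expansions used at the old tokens.

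We describe five operations that preserve safety. In forming tuples of length $m$, undefined and unused places are filled with $e$.

*1. Approximation.* Consider each token $k$ and each of the finitely many ways of choosing rules and entries to form an expansion of $k$. Add an entry at $k$ whose value at $\alpha$ is the value of that expansion with all symbols taken from $\alpha$. It is defined whenever the entries involved are defined at $\alpha$. This is harmless by (2).

Now let $m$ bound the number of entries and the lengths of expansions. For each $\alpha$, apply (A3) to the tuple $\bar a^\alpha$ of values of the entries, obtaining $\bar b^\alpha$. Give the $j$-th entry a twin, with the same token, defined at the same $\alpha$, and with values $b_j^\alpha$.

Suppose that an expansion of $k_0$ now lies in $\mathcal J$. By (A1), it remains in $\mathcal J$ when every $a_j^\alpha$ is lowered to $b_j^\alpha$. By (A4) with $\rho$ the identity, it remains there when every $b_j^\alpha$ is then replaced by $a_j^\alpha$. This contradicts safety before the twins were added.

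After this operation, every token that belonged to $H_\alpha(\phi)$ belongs to $H_\alpha(b)$ for some $b\ll\phi$.

*2. Combination.* Let a token $k$ and elements $\phi^\alpha,\psi^\alpha\in\Phi_\alpha$ be given, and consider those $\alpha$ for which $k\in H_\alpha(\phi^\alpha\otimes\psi^\alpha)$. Let $\bar a^\alpha$ list the values of the entries, followed by $\phi^\alpha$ and $\psi^\alpha$. Divide these $\alpha$ into finitely many classes, according to the set of entries defined at $\alpha$ and the $m$-profile of $(\alpha,\bar a^\alpha)$.

For each class add two tokens $k',k''$ with domain $V$ and the rule $\{k',k''\}\vdash k$. Add the entries $\alpha\mapsto\phi^\alpha$ at $k'$ and $\alpha\mapsto\psi^\alpha$ at $k''$, both defined on that class. Here $m$ bounds the length of $\bar a^\alpha$ and the lengths of the resulting expansions. Such a bound does not depend on the number of classes.

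Let $\rho$ send each class to one of its members and fix all other marked algebras. Suppose that an expansion of $k_0$ lies in $\mathcal J$. Evaluate each entry used in it at $\rho\alpha$ instead of $\alpha$. The result is again an expansion, and it lies in $\mathcal J$ by (A4). Every use of a new rule in it is now equivalent to $([\phi^\beta\otimes\psi^\beta]_\beta)^{d(k)}$ for a single $\beta$. By (2), the whole term lies above an old expansion of $k_0$. By (A1), this contradicts safety.

*3. Focusing.* Given $k$, $x$ and elements $\phi^\alpha$, add a token $k'$ with domain $x$ and the rule $\{k'\}\vdash k$. Add the entry $\alpha\mapsto\phi^\alpha$ at $k'$, defined when $k\in H_\alpha((\phi^\alpha)^x)$. This is harmless by (2).

*4. Neutral element.* If $k\in H_\alpha(e)$ for some $\alpha$, add the rule $\emptyset\vdash k$. This is harmless by (2).

*5. Interpolation.* Suppose that $k,X,Y,x,y$ satisfy the hypothesis of (I) in the present draft. If $k\in X\cup Y$, the conclusion of (I) already holds. Otherwise, discard from $X$ and $Y$ the tokens with no directed path to $k$, so that still $k\in\mathrm{Cn}(X\cup Y)$. Add a token $k'$ with domain $x\cap y$ and the rules $X\vdash k'$ and $Y\cup\{k'\}\vdash k$. No cycle is created.

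Let $s$ be a combination of old expansions of the tokens in $X$, one for each token, and let $s'$ be such a combination for $Y$. By induction on derivations, every token in the old closure of $X\cup Y$ has an old expansion below $s\otimes s'$. Let $t$ be such an expansion of $k$. Since $s$ has support $y$, $s'$ has support $x$ and $d(k)\subseteq x$, equation (1) gives

$$t\le(s\otimes s')^{d(k)}=(s^{x\cap y}\otimes s')^{d(k)}.$$

The last term is the new expansion of $k$. So the operation is harmless.

Enumerate a basis of each $\Phi_\alpha$ as $c^\alpha_0,c^\alpha_1,\dots$. We use Operation 2 only with $\phi^\alpha=c_i^\alpha$ and $\psi^\alpha=c_j^\alpha$, and Operation 3 only with $\phi^\alpha=c^\alpha_i$, where $i,j$ do not depend on $\alpha$. There are then countably many tasks. Form a sequence of safe drafts in which each task is attempted infinitely often after its tokens have appeared.

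The union satisfies (I) by Operation 5. Let $U_0$ be the algebra given by Lemma 4. Put $u=\mathrm{Cn}(\{k_0\})$, and let $h_\alpha(\phi)$ be the union of the sets $H_\alpha(\phi)$ over all drafts.

Each $h_\alpha(\phi)$ is closed under the rules, and $h_\alpha$ is monotone. It preserves directed suprema by Operation 1, and it preserves $e$ by Operation 4.

If $k\in h_\alpha(\phi\otimes\psi)$, then $k\in h_\alpha(c_i^\alpha\otimes c_j^\alpha)$ for some $c_i^\alpha\le\phi$ and $c_j^\alpha\le\psi$. Operation 2 gives $k\in h_\alpha(\phi)\otimes h_\alpha(\psi)$. Thus $h_\alpha$ preserves combination.

If $k\in h_\alpha(\phi^x)$, then s-continuity gives $k\in h_\alpha((c_i^\alpha)^x)$ for some $c_i^\alpha\le\phi$. Operation 3 gives $k\in h_\alpha(\phi)^x$. Conversely, expansions of tokens in $T_x$ have support $x$, so $h_\alpha(\phi)\cap T_x\subseteq h_\alpha(\phi^x)$. Thus $h_\alpha$ preserves focusing.

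Finally, $k_0\in h_\alpha(g_\alpha)$. If $k_0\in h_\alpha(\psi)$ with $\psi\in N_\alpha$, then an expansion of $k_0$ lies below $[\psi]_\alpha\in\mathcal J$, contrary to safety. ∎

**Theorem 1.** *Let $\mathcal C$ be a set of countably based s-continuous information algebras over $V$. Suppose that the set of all marked algebras on members of $\mathcal C$ has an admissible set. Then there is a countably based s-compact algebra $U$ such that each member of $\mathcal C$ has a continuous embedding into $U$ with a Scott-continuous left inverse.*

**Proof.** Take $U_0$ and $u$ from Proposition 1 and put $U=U_0^{\mathbb N}$. Its finite elements are the sequences of finite elements that are eventually $e$. So $U$ is countably based and s-compact.

Let $\Phi\in\mathcal C$ have a countable basis $B$. We may assume $\Phi\neq\{e\}$. List all pairs in $B$ with $e\ne b\ll c$ as $(b_i,c_i)$, $i\in\mathbb N$, allowing repetitions. Put

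$$\alpha_i=(\Phi,\{\psi:b_i\not\ll\psi\},c_i),\qquad h(\phi)=(h_{\alpha_i}(\phi))_{i\in\mathbb N}.$$

Then $h$ is a continuous homomorphism. The map $r(w)=\bigvee\{b_i:u\le w_i\}$ is Scott continuous, since $u$ is finite.

If $u\le h_{\alpha_i}(\phi)$, then $b_i\ll\phi$. Conversely, let $e\ne b\ll\phi$ with $b\in B$. By interpolation there is an $i$ with $b=b_i$ and $c_i\le\phi$, and then $u\le h_{\alpha_i}(\phi)$. Hence $r(h(\phi))=\phi$. ∎

## 4. Information Algebras on Three Variables

In this section $|V|=3$, so a cell is a triangle. We construct an admissible set by letting the marked algebras take turns in labeling a finite complex.

### 4.1. Boards and Winning Sets

**Definition 3.** A *board* is a finite complex $F$ with exactly one face on $\emptyset$, together with subcomplexes

$$\emptyset=F_{-1}\subseteq F_0\subseteq\dots\subseteq F_r=F.$$

We require that $F_0$ consists of one cell, the *root*, and its faces, and that each cell in $F_i\setminus F_{i-1}$ has at most one edge in $F_{i-1}$. The numbers $0,\dots,r$ are the *stages*.

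Fix a marked algebra $(\Phi,N,g)$. A *position* on a subcomplex is a map $\ell$ such that, for each of its faces $f$ on $x$ and each $y\subseteq x$,

$$\ell(f)\in\Phi_x,\qquad \ell(f)^y\ge\ell(f|y),\qquad\text{with equality unless }f\text{ is a cell}.$$

It is *exact* at a cell if equality holds for that cell too.

Let $P_i$ be the set of positions on $F_i$. By Lemma 2, it is a closed subspace of a product of Lawson spaces, hence compact Hausdorff. Let $\pi:P_i\to P_{i-1}$ be restriction. Let $E_i\subseteq P_i$ consist of the positions that are exact at all cells of $F_i\setminus F_{i-1}$. For $i=0$ we also require $\ell(\text{root})\in N$. Each $E_i$ is closed.

Every position on a subcomplex of $F_i$ has a *least extension* to $F_i$. In order of dimension, give each missing face the combination of the labels of its proper faces. The condition on a new edge holds by (1), since the labels of its ends have the same focusing on $\emptyset$. In particular, $\pi$ is onto.

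**Definition 4.** For a set $S$ of stages, define families $\mathcal W_i(S)$ of closed subsets of $P_i$. Put $\mathcal W_{-1}(S)=\{P_{-1}\}$.

1. If $i\in S$, then $Z\in\mathcal W_i(S)$ when $\pi(Z\cap E_i)\in\mathcal W_{i-1}(S)$.
2. If $i\notin S$, then $Z\in\mathcal W_i(S)$ when for every open $O\supseteq Z$ there is a $Z'\in\mathcal W_{i-1}(S)$ with $\pi^{-1}(Z')\subseteq O$.

Informally, the algebra chooses exact labels at the stages in $S$, and an opponent chooses labels at the other stages. The members of $\mathcal W_i(S)$ are the sets that the algebra can reach approximately.

**Lemma 5.**

1. *$\mathcal W_i(S)$ contains all closed supersets of its members and is closed under filtered intersections.*
2. *If $S\cap S'=\emptyset$, $Z\in\mathcal W_i(S)$ and $Z'\in\mathcal W_i(S')$, then $Z\cap Z'\in\mathcal W_i(S\cup S')$.*
3. *Let $F'$ be a subcomplex containing the root, made into a board by $F'_i=F'\cap F_i$. Let $\sigma$ denote restriction to $F'$. If $Z\in\mathcal W_i(S)$, then $\sigma(Z)$ belongs to the corresponding family $\mathcal W'_i(S)$.*
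4. *If $F_i=F_{i-1}$, then $\mathcal W_i(S)=\mathcal W_{i-1}(S)$. Thus empty stages may be deleted.*

**Proof.** The first three statements are proved by induction on $i$.

1. The claim on supersets is clear. If $i\in S$, compactness shows that $\pi$ commutes with filtered intersections of closed sets. If $i\notin S$, an open set containing a filtered intersection of closed sets contains one of them.

2. Let $i\in S$; the case $i\in S'$ is symmetric. For a closed neighborhood $C$ of $Z'$, choose $Y\in\mathcal W_{i-1}(S')$ with $\pi^{-1}(Y)\subseteq C$. Then
$$\pi(Z\cap E_i)\cap Y\subseteq\pi(Z\cap C\cap E_i),$$
so $Z\cap C\in\mathcal W_i(S\cup S')$. The filtered intersection of these sets is $Z\cap Z'$.

   Let $i\notin S\cup S'$, and let $O\supseteq Z\cap Z'$ be open. By normality, there are open $O_1\supseteq Z$ and $O_2\supseteq Z'$ with $O_1\cap O_2\subseteq O$. Intersect the two sets that Definition 4 provides for $O_1$ and $O_2$.

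3. If $i\in S$, use $\sigma\pi(Z\cap E_i)\subseteq\pi(\sigma(Z)\cap E'_i)$. If $i\notin S$ and $O\supseteq\sigma(Z)$ is open, choose $Y\in\mathcal W_{i-1}(S)$ with $\pi^{-1}(Y)\subseteq\sigma^{-1}(O)$. Positions on $F'_i$ and on $F_{i-1}$ that agree on $F'_{i-1}$ form a position on the union, which extends to $F_i$. Hence $\pi^{-1}(\sigma(Y))\subseteq O$.

4. This is clear if $i\in S$. Otherwise, apply the first statement to the closed neighborhoods of $Z$. ∎

The opponent need not label cells exactly. The next lemma shows that information on a cell can nevertheless be passed to its faces.

**Lemma 6.** *Let $c$ be a cell, $x\subseteq V$ and $Z\in\mathcal W_r(S)$. If $\ell(c)\ge\phi$ for all $\ell\in Z$, then $\{\ell\in Z:\ell(c|x)\ge\phi^x\}\in\mathcal W_r(S)$.*

**Proof.** Let $c\in F_i\setminus F_{i-1}$ and fix $\psi\ll\phi$. In each $P_j$ with $j\ge i$, consider the open set $G$ and the closed set $Y$ given by

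$$G=\{\ell:\psi\ll\ell(c)\},\qquad Y=\{\ell:\psi^x\le\ell(c|x)\}.$$

We prove by induction on $j\ge i$ that, if $Z\in\mathcal W_j(S)$ and $Z\subseteq G$, then $Z\cap Y\in\mathcal W_j(S)$. The lemma follows by Lemma 5(1), since $\phi^x=\bigvee_{\psi\ll\phi}\psi^x$.

Let $j\in S$. If $j=i$, then $Z\cap E_i\subseteq Y$. If $j>i$, then $\pi(Z\cap Y\cap E_j)=\pi(Z\cap E_j)\cap Y$, and the induction hypothesis applies.

Let $j\notin S$, and let $O\supseteq Z\cap Y$ be open. Choose $Z'\in\mathcal W_{j-1}(S)$ with

$$\pi^{-1}(Z')\subseteq(O\cup(P_j\setminus Y))\cap G.$$

If $j>i$, then $Z'\subseteq G$ because $\pi$ is onto. So $Z'\cap Y\in\mathcal W_{j-1}(S)$, and $\pi^{-1}(Z'\cap Y)\subseteq O$.

If $j=i$, it suffices to show $\pi^{-1}(Z')\subseteq Y$. Let $\pi(\ell)\in Z'$, and let $\ell_0$ be the least extension of $\pi(\ell)$. Then $\ell_0\in G$. Choose an edge $f$ of $c$ such that the other two edges are outside $F_{i-1}$, and let $v$ be the opposite vertex. Then $\ell_0(c)=\ell_0(f)\otimes\ell_0(v)$, and each of the other two edges carries the combination of the labels of its ends. By (1), $\ell_0$ is exact at $c$. Therefore

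$$\psi^x\le\ell_0(c)^x=\ell_0(c|x)\le\ell(c|x).\qquad∎$$

**Lemma 7.** *Let $f,f'$ be edges on different pairs of variables with a common vertex. Suppose that the least $i$ with $f,f'\in F_i$ is positive. Enlarge the board by adding, at stage $i$, a cell with sides $f$, $f'$ and a new third side. Let $\sigma$ denote restriction to the old board. If $Z\in\mathcal W_r(S)$, then $\sigma^{-1}(Z)$ belongs to the corresponding family for the enlarged board.*

**Proof.** The new cell has at most one edge in $F_{i-1}$, so the result is a board. We mark its spaces with a tilde, and prove the statement at each stage $j\ge i$ by induction.

If $j\in S$, it suffices to show

$$\sigma^{-1}\pi(Z\cap E_j)\subseteq\pi(\sigma^{-1}(Z)\cap\tilde E_j).$$

For $j=i$, extend $\ell\in Z\cap E_i$ by giving the new cell the label $\ell(f)\otimes\ell(f')$, and the new edge the focusing of this label. The extension is exact by (1). For $j>i$, the inclusion holds because no old face restricts to an added face.

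If $j\notin S$ and $\tilde O\supseteq\sigma^{-1}(Z)$ is open, put $O=P_j\setminus\sigma(\tilde P_j\setminus\tilde O)$. This is an open set containing $Z$, and $\sigma^{-1}(O)\subseteq\tilde O$. If $Z'$ serves for $O$ in Definition 4, then $\sigma^{-1}(Z')$ serves for $\tilde O$. ∎

### 4.2. The Admissible Set

A *demand* of a marked algebra $\alpha$ is a map $\theta$ from the cells of a board to $\Phi_\alpha$. Put

$$Z(\theta)=\{\ell\in P_r:\ell(c)\ge\theta(c)\text{ for all cells }c\}.$$

We say that $\alpha$ *wins* $(F,S,\theta)$ if $Z(\theta)\in\mathcal W_r(S)$. It always wins with $S=\emptyset$ and the constant demand $e$.

**Definition 5.** A *configuration* consists of a board $F$, pairwise disjoint sets $S_\alpha$ of stages, and demands $\theta_\alpha$, such that every $\alpha\in\mathcal A$ wins $(F,S_\alpha,\theta_\alpha)$. Truth of a term at a cell $c$ is defined as follows:

- $e$ always holds, and $[\phi]_\alpha$ holds if $\phi\le\theta_\alpha(c)$;
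- $t\otimes t'$ holds if both $t$ and $t'$ hold;
- $t^x$ holds if $t$ holds at some cell $c'$ with $c'|x=c|x$.

**Proposition 2.** *Let $|V|=3$. For any set $\mathcal A$ of marked algebras, the set $\mathcal J$ of terms that hold at the root of some configuration is admissible.*

**Proof.** *(A1).* We first give four ways of extending a configuration. Demands on new cells are $e$ unless stated otherwise. Note that an algebra which does not receive a newly appended stage keeps winning, by clause 2 of Definition 4.

(a) If $\phi\le\theta_\alpha(c)$ and $c'|x=c|x$, replace $\theta_\alpha(c')$ by $\theta_\alpha(c')\otimes\phi^x$. Then $\alpha$ still wins, by Lemma 6 and the inequality $\ell(c')\ge\ell(c'|x)$.

(b) Let $x\ne V$ and $\phi^x\le\theta_\alpha(c)$. Append a stage, given to $\alpha$, containing a new cell $c'$ with $c'|x=c|x$ and new faces $c'|y$ for $y\not\subseteq x$. Put $\theta_\alpha(c')=\phi$. By Lemma 6, the old positions $\ell\in Z(\theta_\alpha)$ with $\ell(c|x)\ge\phi^x$ form a member of $\mathcal W_r(S_\alpha)$. Each of them has an exact extension with $\ell(c')=\phi\otimes\ell(c|x)$. So $\alpha$ still wins.

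(c) Append a stage, given to no algebra, containing a new edge between two vertices on different variables.

(d) Add a cell on two edges as in Lemma 7.

Now let $t\le t'$, and let $t'$ hold at the root of a configuration. Equational derivations are finite. So $t\le t'$ already holds in the coproduct of countable subalgebras $A_\alpha\subseteq\Phi_\alpha$, for finitely many $\alpha$.

Form a sequence of configurations in which every applicable instance of (a)–(d) is eventually carried out, with $\phi\in A_\alpha$ in (a) and (b). The union $K$ of the boards is a tuple system, by (c), (d) and Lemma 3. For $\phi\in A_\alpha$, let $\eta_\alpha(\phi)$ be the set of cells $c$ such that $\phi\le\theta_\alpha(c)$ from some step on. Demands only increase, so $\eta_\alpha$ preserves $e$ and combination. It preserves focusing by (a) and (b).

These maps induce a homomorphism from the coproduct to $\mathrm{Set}(K)$. The root belongs to the image of $t'$, hence to the image of $t$. This membership is witnessed by finitely many cells and demands. So $t$ holds at the root at some finite step, and $t\in\mathcal J$.

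*(A2).* If $\phi\in N_\alpha$, take $F=F_0$, $S_\alpha=\{0\}$ and the demand $\phi$. Conversely, let $[\phi]_\alpha$ hold at the root of a configuration. By Lemma 5(3) and (4), we may assume $F=F_0$. If $0\in S_\alpha$, some position satisfies $\phi\le\ell(\text{root})\in N_\alpha$. If $0\notin S_\alpha$, then $Z(\theta_\alpha)=P_0$, so $\phi=e$. In both cases $\phi\in N_\alpha$.

*Profiles.* Consider the boards with at most $m+1$ cells and no empty stage, in which every face is a restriction of a cell. Up to isomorphism there are finitely many triples $(F,S,M)$, where $F$ is such a board, $S$ is a set of stages, and $M$ assigns a subset of $\{1,\dots,m\}$ to each cell. The $m$-profile of $(\alpha,\bar a)$ is the set of those triples for which $\alpha$ wins $(F,S,\theta_{\bar a})$, where

$$\theta_{\bar a}(c)=\bigotimes_{j\in M(c)}a_j.$$

*(A3).* Lowering $\bar a$ can only enlarge its profile. Moreover, $Z(\theta_{\bar a})$ is the filtered intersection of the sets $Z(\theta_{\bar b})$ with $\bar b\ll\bar a$. By Lemma 5(1), a triple missing from the profile of $\bar a$ is missing from the profile of some $\bar b\ll\bar a$. Take the combination of these finitely many tuples $\bar b$.

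*(A4).* Let the first term hold at the root of a configuration. Its truth is witnessed by the root and at most one further cell for each occurrence of focusing. By Lemma 5(3) and (4), we may restrict the board to these cells and their faces, and delete the empty stages.

For each of the finitely many $\alpha$ occurring in $\tau$, put $M_\alpha(c)=\{j:a_j^\alpha\le\theta_\alpha(c)\}$. Then $(F,S_\alpha,M_\alpha)$ belongs to the profile of $(\alpha,\bar a^\alpha)$. Hence $\rho\alpha$ wins with the stages $S_\alpha$ and the demand $c\mapsto\bigotimes_{j\in M_\alpha(c)}b_j^\alpha$.

Give each $\beta$ the union of these sets of stages, and the combination of these demands, over the occurring $\alpha$ with $\rho\alpha=\beta$. By Lemma 5(2), this is a configuration. The second term holds at its root, with the same witnessing cells. ∎

**Theorem 2.** *Let $|V|\le3$. There is a countably based s-compact information algebra $U$ over $V$ such that every countably based s-continuous information algebra over $V$ has a continuous embedding into $U$ with a Scott-continuous left inverse.*

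**Proof.** These algebras have at most $2^{\aleph_0}$ elements, so their isomorphism types have a set of representatives. For $|V|=3$, apply Proposition 2 and Theorem 1.

If $|V|<3$, enlarge $V$ to three variables and let $U'$ be the resulting algebra. An algebra over $V$ is then embedded in $U'_V$. The set $U'_V$ is closed under all suprema of $U'$, and by Lemma 1(3) it is a countably based s-compact algebra over $V$. ∎

## 5. Information Algebras on Four or More Variables

We now construct continuum many countable algebras of which only countably many fit into any one countably based s-continuous algebra. Two parties will walk on the variables $2,3,4$ without meeting. A certain term will become vacuous when their walks have the same shape.

### 5.1. A Tuple System

Let $V=\{1,2,3,4\}$. A *node* is a triple $p=(\gamma,k,m)$ with *party* $\gamma\in\{0,1\}$, *size* $k\ge1$ and *index* $0\le m\le10k$. Its *height* and *color* are

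$$\mathrm{ht}(p)=\min(m,10k-m),\qquad \mathrm{col}(p)=2+((\mathrm{ht}(p)+\gamma)\bmod 3).$$

Its *parity* is $m\bmod 2$. It is *initial* if $m=0$ and *final* if $m=10k$. If it is not final, its successor is $p^+=(\gamma,k,m+1)$. Consecutive nodes have different colors and different parities.

A *state* is $(p,\lambda)$ with $\lambda\in\{1,2\}$. A *pair* consists of one state of each party, with different colors. A *move* takes a pair to a pair by changing one of its states in one of the following ways:

$$(p,2)\to(p,1),\qquad (p,1)\to(p^+,2),\qquad (p^+,2)\to(p,1).$$

A pair is *good* if it can be reached, by zero or more moves, from a pair containing a node of index at most $1$.

**Lemma 8.** *If both nodes of a good pair are final, then they have the same size.*

**Proof.** Follow a sequence of moves witnessing goodness. The sizes do not change. If $p$ and $q$ are the current nodes of parties $0$ and $1$, then $\mathrm{ht}(q)+1-\mathrm{ht}(p)$ is never divisible by $3$. It changes by at most $1$ at each move, and ends at $1$. So it is always $1$ or $2$, and the two heights differ by at most $1$.

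For each party, $m-\lambda$ never decreases. So its index never falls more than $1$ below an earlier value.

Suppose that the sizes differ. The larger party never reaches its greatest height, since that exceeds every height of the smaller party by at least $5$. As it ends at its final node, its index always lies in the second half of its range. So it is the smaller party that starts at index at most $1$. The larger party therefore starts at height at most $2$, and never exceeds height $3$. But the smaller party must pass through a height of at least $5$, a contradiction. ∎

We define a complex $K$. A face on $x$ consists of the following data:

- a node $p_i$ of color $i$ for each $i\in x\setminus\{1\}$;
- if $1\in x$, a *sign* $s\in\{0,1\}$ and a *level* $\lambda_i\in\{0,1,2\}$ for each $i\in x\setminus\{1\}$;
- for each two variables whose nodes are consecutive, a decision whether they are *linked*;
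- for each two variables $i,j$ whose nodes belong to different parties, a set $Z_{ij}\subseteq\{0,1\}\times\{1,2\}^2$.

A triple in $Z_{ij}$ records a sign, a level for $i$ and a level for $j$. The set $Z_{ji}$ is obtained by exchanging the last two coordinates. Two triples of opposite signs *determine* a pair on the nodes $p_i,p_j$: each node takes its level from the triple whose sign differs from the node's parity.

Write $i\rightsquigarrow_t j$ if $i$ and $j$ are linked, $p_i$ has parity $t$, and $p_j$ is not initial. For linked $i,j$, put $v(i,j)=2$ if $p_j=p_i^+$, and $v(i,j)=1$ if $p_i=p_j^+$. The data must satisfy four conditions, of which the first two apply when $1\in x$.

- **(C1)** If $i\rightsquigarrow_s j$ and $\lambda_i>0$, then $\lambda_j\ge v(i,j)$.
- **(C2)** If $i,j$ belong to different parties and $\lambda_i,\lambda_j>0$, then $(s,\lambda_i,\lambda_j)\in Z_{ij}$.
- **(C3)** If $i\rightsquigarrow_t j$, $l$ belongs to the other party, and $(t,\lambda,\mu)\in Z_{il}$, then $(t,v(i,j),\mu)\in Z_{jl}$.
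- **(C4)** $Z_{ij}$ is closed under lowering a level from $2$ to $1$, and any two of its triples with opposite signs determine a good pair.

Restriction forgets the data involving the deleted variables.

**Lemma 9.** *$K$ is a tuple system.*

**Proof.** We apply Lemma 3. Given compatible faces on $z\cup\{i\}$ and $z\cup\{j\}$, only the data on $\{i,j\}$ must be chosen. Only the conditions involving both $i$ and $j$ must be checked.

*Case 1: one of the two variables is $1$, say $i=1$.* Let $\lambda_j$ be the largest $v(l,j)$ with $l\in z$, $l\rightsquigarrow_s j$ and $\lambda_l>0$. Put $\lambda_j=0$ if there is no such $l$. Then (C1) holds for arrows into $j$. If an arrow $\rightsquigarrow_s$ leaves $j$, then by parity none enters it. So $\lambda_j=0$, and (C1) holds for that arrow too.

For (C2), let $\lambda_j=v(l,j)$ with $l$ as above, and let $l'$ belong to the other party, with $\lambda_{l'}>0$. Then $(s,\lambda_l,\lambda_{l'})\in Z_{ll'}$ by (C2) in the first face. Hence $(s,\lambda_j,\lambda_{l'})\in Z_{jl'}$ by (C3) in the second face.

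*Case 2: $i,j\ne1$ belong to the same party.* Leave them unlinked. No new condition arises.

*Case 3: $i,j\ne1$ belong to different parties.* Let $l$ be the remaining element of $\{2,3,4\}$. If $l\in z$, we may assume by symmetry that it belongs to the party of $i$. Let $Z_{ij}$ consist of the following triples and their lowerings:

- (i) $(s,\lambda_i,\lambda_j)$, if $1\in z$ and $\lambda_i,\lambda_j>0$;
- (ii) $(t,v(l,i),\mu)$ for each $(t,\lambda,\mu)\in Z_{lj}$, if $l\in z$ and $l\rightsquigarrow_t i$.

This gives (C2), and (C3) for an arrow from $l$ to $i$.

Suppose that $i\rightsquigarrow_{t'}l$ and $(t',\lambda,\mu)\in Z_{ij}$. Triples of kind (ii) have the parity of $p_l$ as their sign, so this triple is of kind (i). Thus $t'=s$, $\lambda_i>0$ and $\mu\le\lambda_j$. By (C1) in the first face, $\lambda_l\ge v(i,l)$. By (C2) and (C4) in the second face, $(s,v(i,l),\mu)\in Z_{lj}$. This proves the rest of (C3).

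For (C4), take two triples of $Z_{ij}$ with opposite signs. One is $(t,\lambda',\mu')$, of kind (ii), with $\lambda'\le v(l,i)$. The other is $(s,\lambda'',\mu'')$, of kind (i), with $s=1-t$. If $p_i$ has index at most $1$, the pair they determine is good by definition.

Otherwise $p_l$ is not initial, so $i\rightsquigarrow_s l$. Then $Z_{lj}$ contains $(s,v(i,l),\mu'')$ and some $(t,\lambda,\mu')$. These two triples determine a good pair. Its state at $l$ is $(p_l,v(i,l))$, and its state at $j$ is the one determined by the original triples. One move changes $(p_l,v(i,l))$ to $(p_i,v(l,i))$. At most one more changes it to $(p_i,\lambda')$. So the pair determined by the original triples is good. ∎

### 5.2. Incompatible Algebras

We single out some elements of $\mathrm{Set}(K)$. Let $p$ be a node of color $i$, and let $r\in\{0,1\}$.

- $L_r$ is the set of cells with sign $r$. It has support $\{1\}$.
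- $Q_p^r$ is the set of cells with $p_i=p$ that satisfy at least one of the following: the sign is not $r$; $\lambda_i>0$; $p$ is initial and $r=1$. It has support $\{1,i\}$.
- If $p^+$ exists and has color $j$, then $G_p$ is the set of cells in which $p_i=p$, $p_j=p^+$, and $i,j$ are linked. It has support $\{i,j\}$.

**Lemma 10.** *We have $L_r^\emptyset=e$. If $p$ is initial, then $Q_p^1$ has support $\{i\}$, $Q_p^1\le Q_p^0$ and $(Q_p^0)^{\{1\}}=e$. If $p$ is not final and has parity $r$, and $t=1-r$, then*

$$Q^r_{p^+}\le Q^r_p\otimes G_p,\qquad (Q^t_{p^+}\otimes G_p)^{\{1,i\}}\le Q_p^t.\tag{3}$$

**Proof.** The first assertions follow from the definitions, since every face extends to a cell. The first inequality in (3) follows from (C1).

For the second, take a cell in $Q_p^t$ and restrict it to $\{1,i\}$. Add the node $p_j=p^+$, link $i$ and $j$, and put $\lambda_j=2$. Only (C1) is relevant, and it could fail only for an arrow from $j$ to $i$. That requires the sign to be $t$ and $p$ not to be initial. But then $\lambda_i\ge1=v(j,i)$, because the cell lies in $Q_p^t$. So we have a face, and every cell extending it lies in $Q^t_{p^+}\cap G_p$. ∎

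For a set $A$ of positive integers, put

$$R_A^r=\bigcup_{k\in A}Q^r_{(0,k,10k)},\qquad S_A^r=\bigcup_{k\notin A}Q^r_{(1,k,10k)}.$$

Let $\Phi_A$ be the subalgebra of $\mathrm{Set}(K)$ generated by these four sets and by all $L_r$, $Q_p^r$ and $G_p$. It is countable. With $x=\{2,3,4\}$, define

$$w(\phi_0,\phi_1)=(\phi_0^x\otimes\phi_1^x)^\emptyset.$$

**Lemma 11.** *In $\Phi_A$ we have $w(L_0\otimes R_A^0\otimes S_A^0,\ L_1\otimes R_A^1\otimes S_A^1)=\emptyset\ne e$.*

**Proof.** Otherwise there are two cells, of signs $0$ and $1$, with the same face on $\{2,3,4\}$. In this face $p_2$ is a final node of party $0$ with size in $A$, and $p_3$ is a final node of party $1$ with size outside $A$. Both cells have $\lambda_2,\lambda_3>0$. By (C2), $Z_{23}$ contains triples of both signs. This contradicts (C4) and Lemma 8. ∎

**Lemma 12.** *Let $h_A:\Phi_A\to U$ and $h_B:\Phi_B\to U$ be homomorphisms into an information algebra $U$. For nodes $p$ of party $0$ and $q$ of party $1$, put*

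$$W(p,q)=w\big(h_A(L_0\otimes Q_p^0)\otimes h_B(Q_q^0),\ \ h_A(L_1\otimes Q_p^1)\otimes h_B(Q_q^1)\big).$$

*If $p$ and $q$ are final and have the same size, then $W(p,q)=e$.*

**Proof.** We suppress the homomorphisms. Thus $L_r$ and the elements belonging to party $0$ stand for their images under $h_A$, and those belonging to party $1$ stand for their images under $h_B$. The relations in Lemma 10 hold for these images.

First let $p$ and $q$ be initial, with colors $2$ and $3$. Then

$$(L_1\otimes Q_p^1\otimes Q_q^1)^x=Q_p^1\otimes Q_q^1\le(L_0\otimes Q_p^0\otimes Q_q^0)^x.$$

So $W(p,q)=(L_0\otimes Q_p^0\otimes Q_q^0)^\emptyset$. Focusing successively on $\{1,2\}$, $\{1\}$ and $\emptyset$ shows that this is $e$.

Next we show that $W(p^+,q)\le W(p,q)$ whenever $p,p^+,q$ have three different colors. Let $r$ be the parity of $p$, let $t=1-r$, and let $y=\{1,2,3,4\}\setminus\{\mathrm{col}(p^+)\}$. The elements $X_a=L_a\otimes Q_q^a$, for $a=0,1$, and $\xi=(X_r\otimes Q_p^r)^x$ have support $y$, while $G_p$ has support $x$. By (3), $(X_r\otimes Q^r_{p^+})^x\le\xi\otimes G_p$. Therefore

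$$\begin{aligned}
W(p^+,q)&\le\big(\xi\otimes(X_t\otimes Q^t_{p^+}\otimes G_p)^x\big)^\emptyset\\
&=\big(\xi\otimes(X_t\otimes(Q^t_{p^+}\otimes G_p)^y)^x\big)^\emptyset\\
&\le\big(\xi\otimes(X_t\otimes Q^t_p)^x\big)^\emptyset=W(p,q).
\end{aligned}$$

The equality in the middle is obtained by focusing on $y$ first, and the last inequality is (3). The same computation, with $X_a=L_a\otimes Q_p^a$, gives $W(p,q^+)\le W(p,q)$ whenever $p,q,q^+$ have three different colors.

Now let $p$ and $q$ have the same size and the same index, and not be final. If the next step raises the height, advance $q$ and then $p$. If it lowers the height, advance $p$ and then $q$. In each advance the three colors are different. By induction on the index, $W=e$ at the final nodes. ∎

**Theorem 3.** *Let $V\supseteq\{1,2,3,4\}$ be finite, and let $\kappa$ be an infinite cardinal. If $U$ is an s-continuous information algebra over $V$ with a basis of cardinality at most $\kappa$, then $\Phi_A$ embeds in $U$ for at most $\kappa$ sets $A$.*

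**Proof.** For each such $A$, choose an embedding $h_A$. Combination and focusing in $U$ preserve directed suprema. By Lemma 11, there are therefore basis elements

$$a_r\le h_A(L_r),\qquad b_r\le h_A(R_A^r),\qquad c_r\le h_A(S_A^r)\qquad(r=0,1)$$

such that $\omega=w(a_0\otimes b_0\otimes c_0,\ a_1\otimes b_1\otimes c_1)\ne e$.

There are at most $\kappa$ choices of these six elements. Suppose that $A\ne B$ give the same choice, and let, say, $k\in A\setminus B$. Put $p=(0,k,10k)$ and $q=(1,k,10k)$. Since the order is reverse inclusion, $R_A^r\le Q_p^r$ and $S_B^r\le Q_q^r$. Hence $b_r\le h_A(Q_p^r)$ and $c_r\le h_B(Q_q^r)$. Lemma 12 gives $\omega\le W(p,q)=e$, a contradiction. ∎

**Theorem 4.** *For a finite set $V$, the following statements are equivalent.*

1. *$|V|\le3$.*
2. *There is a countably based s-compact information algebra over $V$ into which every countably based s-continuous information algebra over $V$ embeds continuously.*
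3. *There is a countably based s-continuous information algebra over $V$ into which every countable information algebra over $V$ embeds.*

**Proof.** Theorem 2 shows that 1 implies 2. Passing to ideal completions shows that 2 implies 3. Theorem 3 shows that 3 implies 1. ∎

## 6. Two Results for Every Finite Set of Variables

We finally examine the source of the obstruction. It does not occur among algebras of relations, and it depends on strong density.

For nonempty sets $X_i$, $i\in V$, the products $\prod_{i\in x}X_i$ form a tuple system, whose set algebra consists of all relations on $\prod_{i\in V}X_i$. Call an information algebra *relational* if it embeds in a product of such algebras of relations.

**Theorem 5.** *For every finite $V$, there is a countably based s-compact information algebra over $V$ into which $\mathrm{Idl}(A)$ embeds continuously for every countable relational algebra $A$ over $V$.*

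**Proof.** We may assume $V\ne\emptyset$. By Theorem 1, it suffices to find an admissible set. We repeat Section 4 with different boards and positions.

The homomorphisms from $A$ to algebras of relations are the models of a first-order theory $T_A$, with one sort for each variable and one predicate for each $a\in A$. The predicates true at a tuple form an ideal of $A$, which we call its *label*.

Every ideal $I$ is a label. Indeed, let $a\in I$ and $b_1,\dots,b_k\notin I$. Since $A$ is relational, for each $j$ some tuple in some model satisfies $a$ but not $b_j$. The product of these models is a model, with a tuple satisfying $a$ and none of the $b_j$. Now apply compactness.

A board is now a finite set of sorted vertices, divided into stages, with exactly one vertex of each sort at stage $0$. Its faces on $x$ are all choices of one vertex of each sort in $x$. Thus every board is a tuple system.

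For a marked algebra on $\mathrm{Idl}(A)$, let $P_i$ be the Stone space of complete types, consistent with $T_A$, in the vertices of $F_i$. Let $P_{-1}$ be a point. A type $\ell$ gives each cell $c$ a label $\ell(c)$. Put $E_i=P_i$ for $i>0$, and $E_0=\{\ell:\ell(\text{root})\in N\}$. The set $E_0$ is closed because $N$ is Scott closed, and each $Z(\theta)$ is an intersection of clopen sets. Definitions 4 and 5 are unchanged.

The proof of Lemma 5 uses only compactness and one extension property: compatible positions on $F'_i$ and $F_{i-1}$ have a common extension to $F_i$. This holds for complete types. So Lemma 5 remains valid for restriction to a set of vertices containing those of the root.

In the proof of (A1), operations (c) and (d) are not needed. Operation (a) is valid because $c|x=c'|x$ implies $\ell(c)^x=\ell(c')^x$ for every type $\ell$. In operation (b), append one new vertex for each sort outside $x$. By compactness, every type with $\phi^x\le\ell(c)$ extends to one with $\phi\le\ell(c')$. The rest of that proof is unchanged.

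The proof of (A2) applies because every ideal is a label. Finally, define profiles using the boards with at most $(m+1)|V|$ vertices and no empty stage. The proofs of (A3) and (A4) apply as before, with the board in (A4) restricted to the vertices of the witnessing cells. ∎

**Proposition 3.** *For every finite $V$, there is a countably based compact information algebra over $V$ into which every countable information algebra over $V$ embeds.*

**Proof.** Start with countably infinitely many disjoint cells and their faces. Let $f,g$ be faces on $x,y\ne V$ that agree on $x\cap y$, where $f=g$ is allowed. Attach a new cell $c$ with $c|x=f$ and $c|y=g$, and with new faces $c|z$ whenever $z\not\subseteq x$ and $z\not\subseteq y$. Repeat this so that every such choice of $f,g$ is treated infinitely often. We obtain a countable tuple system $K$. The lattice $\mathrm{Set}(K)$ is algebraic, and its finite elements are the countably many cofinite sets.

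Given a countable algebra $A$, label the faces in order of creation so that $\ell(f|y)=\ell(f)^y$. Label the initial cells by all elements of $A$. Label a cell attached to $f\ne g$ by $\ell(f)\otimes\ell(g)$, which is consistent by (1). If $f$ is a face on $x$, label the cells attached to $f=g$ by all $\chi\in A$ with $\chi^x=\ell(f)$.

The map $\phi\mapsto\{c:\phi\le\ell(c)\}$ is injective and preserves $e$ and combination. If $\phi\le\ell(c')$ and $c'|x=c|x$, then $\phi^x\le\ell(c)$. Conversely, if $x\ne V$ and $\phi^x\le\ell(c)$, then some cell over $c|x$ has the label $\phi\otimes\ell(c|x)$. So the map preserves focusing. ∎

**Remark 1.** By Theorems 3 and 5, the algebra $\Phi_A$ is relational for at most countably many $A$. By Theorem 3 and Proposition 3, continuity and s-continuity give opposite answers to the universality question for countable algebras on four or more variables. We do not claim that the algebra in Theorem 5 is itself relational, or that the left inverses in Theorem 2 preserve focusing.

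## 7. Conclusion

For information algebras on a finite set of variables, a universal countably based s-continuous algebra exists exactly when there are at most three variables. The positive part rests on finitely many profiles, which allow different algebras to be merged in any term of bounded length. With four variables, a single term can compare arbitrarily long walks in two different algebras, and no countable basis suffices. Countable relational algebras embed in one countably based s-compact algebra on any finite number of variables. The corresponding classification for arbitrary finite lattices of domains remains open.
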